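# Regularized Bundle Methods with Line Search for Smooth and Weakly Smooth Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A line search is often added to a regularized bundle method as a practical speed-up. We show that it changes the order of complexity. Consider a convex risk with $\nu$-Hölder gradient, and let $K$ be the associated condition number. Without a line search the method may need $\Omega(K)$ iterations. With a Wolfe line search its worst-case complexity is $K^{\max\{2/3,\,(1+\nu)/(1+3\nu)\}}$, up to logarithmic terms. For $\nu<1/3$ this is the optimal rate of accelerated methods, although the algorithm uses no momentum schedule, gradient step or smoothness constant. For $\nu>1/3$ the acceleration is only partial. For an $L$-smooth risk with regularization $\lambda$, the complexity is exactly $\Theta((L/\lambda)^{2/3}\log(1/\varepsilon))$. Three cutting planes preserve this last upper bound, whereas the usual two-plane scheme needs $\Omega(L/\lambda)$ iterations.

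**Keywords:** bundle method, cutting plane, line search, acceleration, regularized risk

## 1. Introduction

Many learning tasks lead to the problem

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\tfrac\lambda2\|w\|^2+R(w),$$

with a convex risk $R$. The convex regularized bundle method (CRBM; Smola et al., 2008) replaces $R$ by a maximum of cutting planes and moves to the minimizer of this approximation. Do and Artières (2012) proposed a *greedy line search strategy*, which runs a Wolfe line search toward that minimizer and builds a single plane at the point found. Their proofs do not cover this strategy. Yet in their experiments on conditional random fields, it used fewer evaluations than LBFGS. We ask whether a line search alone makes a bundle method accelerate.

When $\nabla R$ is $\nu$-Hölder with constant $H$, the difficulty of reaching accuracy $\varepsilon$ is measured by

$$K_\varepsilon=\frac{H^{2/(1+\nu)}}{\lambda\,\varepsilon^{(1-\nu)/(1+\nu)}}.$$

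This equals $H^2/(\lambda\varepsilon)$ for Lipschitz risks and $H/\lambda$ for smooth ones. In both cases the known bounds for CRBM are linear in $K_\varepsilon$, and the analyses of its line search versions that we know give no better order (Franc and Sonnenburg, 2008; Teo et al., 2010). For non-smooth risks, the $1/\varepsilon$ dependence cannot be improved (Saha et al., 2009).

Accelerated methods reach the order $K_\varepsilon^{(1+\nu)/(1+3\nu)}$ through a dedicated mechanism. Accelerated bundle methods use Nesterov's interpolation weights (Lan, 2015; Liao et al., 2025; Lin and Zhang, 2026). For the classical proximal bundle method, Liao and Zheng (2026) expect some additional mechanism to be necessary. The algorithms closest to ours are geometric descent (Bubeck et al., 2015) and quadratic averaging (Drusvyatskiy et al., 2018). They search toward the minimizer of a similar lower model, but they also take a gradient step at every iteration, and their proofs rest on it.

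We show that the greedy strategy with full memory accelerates without any such addition. The acceleration is complete for $\nu<1/3$ and stops at the exponent $2/3$ for $\nu>1/3$. The reason is that the line search makes the gradients vary slowly, while the memory prevents the minimizers of the approximation from drifting. These two facts cannot persist unless the gap decreases.

Section 2 gives background and Section 3 states the algorithm and its variants. Section 4 proves the upper bounds. Section 5 builds matching examples and shows that both the line search and the memory are needed.

## 2. Background on Regularized Bundle Methods

### 2.1 Cutting Planes

At an iterate $w_t$, take $a_t\in\partial R(w_t)$ and write $f_t=f(w_t)$ and $d_t=\lambda w_t+a_t$. The cutting plane $c_t(w)=R(w_t)+\langle a_t,w-w_t\rangle$ gives a quadratic underestimator of $f$:

$$q_t(w)=\tfrac\lambda2\|w\|^2+c_t(w)=f_t+\langle d_t,w-w_t\rangle+\tfrac\lambda2\|w-w_t\|^2 .$$

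The approximation function is $g_t=\max_{j\le t}q_j$, with minimizer $\tilde w_t$ and minimum $v_t$. CRBM sets $w_{t+1}=\tilde w_t$. We write $w^*$ for the minimizer of $f$, $f^*=f(w^*)$, and

$$gap_t=f_t-v_t,\qquad T_t=\langle d_t,w_t-\tilde w_t\rangle .$$

### 2.2 Aggregation

The aggregated cutting plane (Kiwiel, 1983; Do and Artières, 2012) corresponds to $\tilde q_t(w)=v_t+\frac\lambda2\|w-\tilde w_t\|^2$. Strong convexity gives $\tilde q_t\le g_t\le f$. The smallest limited memory scheme uses two planes, $g_t=\max(q_t,\tilde q_{t-1})$.

From $q_t(\tilde w_t)\le v_t$ and $\tilde q_t\le f$ we obtain

$$T_t\ge gap_t,\qquad \tfrac\lambda2\|\tilde w_t-w\|^2\le gap_t\quad\text{for }w\in\{w_t,w^*\}.\tag{1}$$

Moreover, whenever $g_t\ge\tilde q_s$,

$$\tfrac\lambda2\|\tilde w_t-\tilde w_s\|^2\le v_t-v_s.\tag{2}$$

With full memory, (2) holds for all $s\le t$. With two planes, it is guaranteed only for consecutive iterations.

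## 3. The Bundle Method with Line Search

### 3.1 Algorithm

Fix $0<m_1\le1/2$ and $m_1<m_2<1$.

**Algorithm 1** (CRBM with greedy line search). For $t=1,2,\dots$:

1. Add $c_t$ to the bundle and compute $\tilde w_t$ and $v_t$.
2. If $gap_t\le\varepsilon$, return $w_t$.
3. Find $w_{t+1}=w_t+\tau_t(\tilde w_t-w_t)$, with $\tau_t\ge0$, satisfying the Wolfe conditions

$$f_{t+1}\le f_t-m_1\tau_tT_t,\qquad \langle d_{t+1},\tilde w_t-w_t\rangle\ge-m_2T_t.\tag{3}$$

The step $\tau_t=1$ may be accepted on the first condition alone. If $R$ is not differentiable, the line search supplies the subgradient used in (3) and in the next plane. Note that $f_t$ is non-increasing and $v_t$ is non-decreasing.

### 3.2 Variants

*Exact line search.* Here $w_{t+1}$ minimizes $f$ on the segment $[w_t,\tilde w_t]$, and $d_{t+1}$ satisfies $\langle d_{t+1},w-w_{t+1}\rangle\ge0$ on that segment.

*Three planes.* Some iterations are marked as *checkpoints*, beginning with the first. If $s$ is the latest checkpoint before $t$, we use

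$$g_t=\max(q_t,\tilde q_{t-1},\tilde q_s).$$

Iteration $t$ then becomes a checkpoint if $\sum_{k=s}^{t-1}\|d_{k+1}-d_k\|\ge\|d_t\|$. The third plane preserves (2) between $s$ and $t$. Lin and Zhang (2026) preserve the same inequality by postponing aggregation, in order to exploit piecewise smoothness.

## 4. Convergence Analysis

### 4.1 Assumptions

We use a single assumption, with $\nu\in[0,1]$, $H>0$ and the convention $0^0=1$.

- **H1:** $R$ is convex, and $\|a-a'\|\le H\|w-w'\|^\nu$ for all $a\in\partial R(w)$ and $a'\in\partial R(w')$.

Put $\beta=\nu/(1+\nu)\le1/2$. In this section, $C$ denotes constants depending only on $\nu,m_1,m_2$.

### 4.2 Main Results

Lemma 1 bounds changes of gradient by linearization errors. Lemmas 2 and 3 bound the same sum from below and from above during a period of slow progress. Comparing the two bounds limits the length of such a period.

**Lemma 1** *Let $d\in\partial f(w)$ and $d'\in\partial f(w')$. If $f(w)-f(w')-\langle d',w-w'\rangle\le e$, then*

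$$\|d-d'\|\le\omega(e):=\sqrt{2\lambda e}+2H^{1/(1+\nu)}e^\beta .$$

**Proof** The argument is standard, and by continuity we may assume $e>0$. The linearization error of $f$ is $\frac\lambda2\|w-w'\|^2$ plus that of $R$, so each is at most $e$. Hence $\lambda\|w-w'\|\le\sqrt{2\lambda e}$.

Let $a,a'$ be the corresponding subgradients of $R$. If they differ, put $u=w-r(a-a')/\|a-a'\|$. Then

$$R(w')+\langle a',u-w'\rangle\le R(u)\le R(w)+\langle a,u-w\rangle+Hr^{1+\nu},$$

so $r\|a-a'\|\le e+Hr^{1+\nu}$. Take $r=(e/H)^{1/(1+\nu)}$. ∎

A *stall* is a sequence of consecutive iterations, renumbered $0,\dots,N$, with $gap_N>(1-m_1/4)\,gap_0$. Consider a stall with $N\ge1$, and let $\Delta=gap_0$.

The algorithm commutes with replacing $f$ by $f(\sqrt{\Delta/\lambda}\,\cdot)/\Delta$. We may therefore assume $\lambda=gap_0=1$, and then $H^{2/(1+\nu)}$ is the original $K_\Delta$. Put $\Gamma=\sqrt2+2\sqrt{K_\Delta}$. Lemma 1, applied with $w'=w^*$, and (1) give

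$$\omega(e)\le\Gamma e^\beta\quad(e\le1),\qquad \|d_k\|\le\Gamma,\qquad T_k\ge\tfrac12,\qquad T_0\le2\Gamma .$$

The first Wolfe condition gives

$$\sum_{k=s}^{t-1}\tau_k\le\frac2{m_1}(f_s-f_t)\le\frac12.\tag{4}$$

Define $X(s,t)=\langle d_t,\tilde w_s-\tilde w_t\rangle$ and $X_k=X(k,k+1)$. These quantities satisfy

$$X(i,j)+X(j,l)-X(i,l)=\langle d_j-d_l,\tilde w_i-\tilde w_j\rangle.\tag{5}$$

Finally, let $S_k=X_k+m_2T_k$ and $S=\sum_{k<N}S_k$.

**Lemma 2** *In a stall, $S_k\ge1/2$ for all $k<N$, and $(1-m_2)S\le\sum_{k<N}X_k+2\Gamma$.*

**Proof** By (4), $\tau_k<1$. The second Wolfe condition therefore gives

$$X_k=T_{k+1}+(1-\tau_k)\langle d_{k+1},\tilde w_k-w_k\rangle\ge T_{k+1}-m_2T_k .$$

Thus $S_k\ge T_{k+1}\ge1/2$. It follows that $\sum_{k<N} X_k=S-m_2\sum_{k<N}T_k\ge S-m_2(T_0+S)$. ∎

For $s\le t$, define

$$h(s,t)=gap_s-gap_t+\frac1S\sum_{k=s}^{t-1}S_k .$$

This function is additive over adjacent intervals, and $h(0,N)\le2$. By Lemma 2 and (2),

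$$t-s\le2S\,h(s,t),\qquad \sum_{k=s}^{t-1}X_k\le S\,h(s,t),\qquad \|\tilde w_s-\tilde w_t\|\le\sqrt{2h(s,t)}.\tag{6}$$

Set

$$\phi(h)=2\Gamma\sqrt{2h}\,\min(1,\,9Sh^2/m_1)^\beta,\qquad \Phi=\int_0^{2S}\phi(2/x)\,dx .$$

The next proof uses the point removal argument of Young (1936) for Stieltjes sums. The regularity of the gradients that this argument needs is itself obtained within the induction.

**Lemma 3** *If $\Phi\le S$, then for all $0\le s\le t\le N$,*

$$\Big|\sum_{k=s}^{t-1}X_k-X(s,t)\Big|\le\Phi\,h(s,t).$$

**Proof** We use induction on $t-s$. The left side vanishes when $t-s\le1$.

Take $j<l$ with $l-j<t-s$, and write $h=h(j,l)$. For $j\le k<l$, the induction hypothesis and (6) give

$$\langle d_l,\tilde w_k-w_l\rangle=X(k,l)-T_l\le(S+\Phi)h\le2Sh .$$

We can write $w_l=(1-\sigma)w_j+\sigma\bar w$, where $\bar w$ is a convex combination of $\tilde w_j,\dots,\tilde w_{l-1}$. By (4), $\sigma\le\min(1/2,2h/m_1)$. Since $w_l-w_j=\frac\sigma{1-\sigma}(\bar w-w_l)$,

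$$f_j-f_l-\langle d_l,w_j-w_l\rangle\le h+\frac{8Sh^2}{m_1}\le\frac{9Sh^2}{m_1},$$

where the last step uses $1\le2Sh$. By Lemma 1 and the bound $\|d_k\|\le\Gamma$,

$$\|d_j-d_l\|\le2\Gamma\min(1,9Sh^2/m_1)^\beta .$$

Together with (6), this shows that (5) has absolute value at most $\phi(h(i,l))$ whenever $s\le i<j<l\le t$.

Now start from the partition of $[s,t]$ into unit intervals and remove its interior points one at a time. When $m$ interior points remain, additivity shows that one of them has neighbors $i,l$ with $h(i,l)\le2h(s,t)/m$. Removing it changes the sum of $X$ over the partition by at most $\phi(2h(s,t)/m)$. Since $\phi$ is non-decreasing, the total change is at most

$$\sum_{m=1}^{t-s-1}\phi\Big(\frac{2h(s,t)}m\Big)\le\int_0^{2Sh(s,t)}\phi\Big(\frac{2h(s,t)}m\Big)\,dm=\Phi\,h(s,t).\qquad∎$$

**Theorem 1** *Assume H1, let $\varepsilon<gap_1$, and put $\Lambda=1+\log(gap_1/\varepsilon)$. The number of iterations of Algorithm 1 is at most*

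$$C\times\begin{cases}K_\varepsilon^{(1+\nu)/(1+3\nu)}+\Lambda&\text{if }0\le\nu<1/3,\\ K_\varepsilon^{2/3}\log^{4/3}(2+K_\varepsilon)+\Lambda&\text{if }\nu=1/3,\\ K_\varepsilon^{2/3}+\Lambda&\text{if }1/3<\nu<1,\\ (1+H/\lambda)^{2/3}\,\Lambda&\text{if }\nu=1.\end{cases}$$

**Proof** Consider a stall. If $\Phi\le S$, Lemmas 2 and 3 and the bound $X(0,N)\le2\Gamma$ give

$$(1-m_2)S\le2\Phi+4\Gamma .$$

This inequality also holds trivially if $\Phi>S$. Splitting the integral at $\sqrt S$, we find

$$\Phi\le C\Gamma\Big(S^{1/4}+S^\beta\int_{\sqrt S}^{2S}x^{-1/2-2\beta}dx\Big)\le C\Gamma\begin{cases}S^{1/2-\beta}&\text{if }\beta<1/4,\\ S^{1/4}\log(4S)&\text{if }\beta=1/4,\\ S^{1/4}&\text{if }\beta>1/4.\end{cases}$$

In these three cases, $N\le2S$ is therefore at most $C\Gamma^{2/(1+2\beta)}$, $C(\Gamma\log2\Gamma)^{4/3}$ and $C\Gamma^{4/3}$, respectively. Here $\Gamma^2\le C(1+K_\Delta)$ and $1/(1+2\beta)=(1+\nu)/(1+3\nu)$. The value $\beta=1/4$ corresponds to $\nu=1/3$.

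Split the run into successive maximal stalls. Their initial gaps $\Delta$ decrease at least geometrically, so at most $C\Lambda$ of them exceed $\varepsilon$. If $\nu=1$, then $K_\Delta=H/\lambda$ for every stall. If $\nu<1$, the values $K_\Delta\le K_\varepsilon$ increase at least geometrically. Summing the lengths gives the result. ∎

For $\nu>0$, each line search costs at most $C\log(2+K_\varepsilon)$ evaluations. Indeed, if $\tau=1$ is rejected, bisection maintains an interval whose left end violates only the second condition in (3) and whose right end violates the first. By convexity, the slopes at the two ends differ by at least $(m_2-m_1)\,gap_t$. By H1 and (1), on an interval of length $b$ they differ by at most $2\,gap_t\,b^\nu(1+K_\varepsilon^{(1+\nu)/2})$. This bounds the number of bisections.

### 4.3 Extension of Results to Variants

**Theorem 2** *Assume H1. With full memory or three planes, and with Wolfe or exact line search, the number of iterations is at most $C(1+H/\lambda)^{2/3}\Lambda$ if $\nu=1$, and at most $C(K_\varepsilon^{(1+\nu)/(1+2\nu)}+\Lambda)$ if $\nu<1$.*

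**Proof** Consider a normalized stall. Lemma 2 still holds, because an exact search gives $X_k\ge T_{k+1}$.

One of the two linearization errors between $w_k$ and $w_{k+1}$ is at most $(f_k-f_{k+1})/m_1$. For a Wolfe step it is $f_{k+1}-f_k+\tau_kT_k$, and for an exact step it is the other one. These errors sum to at most $1$, so concavity of $\omega$ gives

$$\sum_{k<N}\|d_{k+1}-d_k\|\le N\omega(1/N)\le\Gamma N^{1-\beta}.$$

Cut the stall into blocks at the checkpoints. With full memory, the checkpoints serve only in the analysis. For a block $[s,t]$, let

$$V=\sum_{k=s}^{t-1}\|d_{k+1}-d_k\|,\qquad r=\max_{s\le k\le t}\|\tilde w_k-\tilde w_s\|.$$

Summing (5) over the triples $(s,k,k+1)$ yields $\sum_{k=s}^{t-1}X_k\le r(\|d_t\|+V)$. The checkpoint rule gives $V\le3\Gamma$, and (1) gives $r\le2\sqrt2$. The first and last blocks thus contribute at most $C\Gamma$.

Every other block has $\|d_t\|\le V$ and, by (2), $r^2\le2(v_t-v_s)$. By Cauchy–Schwarz, these blocks contribute at most

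$$2\Big(\sum r^2\Big)^{1/2}\Big(3\Gamma\sum V\Big)^{1/2}\le C\Gamma N^{(1-\beta)/2}.$$

Lemma 2 now gives $N\le C\Gamma^{2/(1+\beta)}$, and we sum over stalls as before. ∎

## 5. Worst-Case Problems

In this section, $C$ and the constants in $O(\cdot)$ are absolute.

### 5.1 Building a Risk from a Trajectory

We prescribe points $w_i$, values $R_i$ and gradients $a_i$. These determine $c_i$, $q_i$, $f_i$ and $d_i$. Define the *slack*

$$e(i,j)=R_i-c_j(w_i)=f_i-q_j(w_i).$$

We use the interpolation theorem of Taylor et al. (2017), in a form that also bounds the gradient. Kuruzov et al. (2026) use that theorem similarly for subspace methods.

**Lemma 4** *Suppose finite data satisfy $\|a_i\|\le G$ and $e(i,j)\ge\|a_i-a_j\|^2/(2L)$ for all $i,j$. Then some differentiable convex $R$ interpolates the data and satisfies H1 for every $\nu$, with $H=(2G)^{1-\nu}L^\nu$.*

**Proof** Let $F=\max_j(c_j+\|a_j\|^2/(2L))$, and let $R(w)=\min_u\{F(u)+\frac L2\|u-w\|^2\}$ be its Moreau envelope. The gradient of $R$ is $L$-Lipschitz and has norm at most $G$, which gives H1. The slack condition says that piece $i$ of $F$ is maximal at $u=w_i-a_i/L$. This $u$ therefore attains the minimum defining $R(w_i)$, so $R(w_i)=R_i$ and $\nabla R(w_i)=a_i$. ∎

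Rescaling the variables and the values changes $\lambda$ and $\varepsilon$ arbitrarily while preserving $K_\varepsilon$. It is therefore enough to build each example at one convenient scale.

### 5.2 A Path for the Minimizers

Let $e_1,e_2,\dots$ be orthonormal. Define

$$\psi(x)=\tfrac14x(1-2x),\quad\chi(x)=1+\psi(x)\quad\text{on }[0,\tfrac12],$$

$$\psi(x)=0,\quad\chi(x)=2(1-x)\quad\text{on }[\tfrac12,1].$$

For $\xi\in[0,1]$, set $y(\xi)=\xi e_1$ and $\gamma(\xi)=e_1$. For $\xi=j+x$, with an integer $j\ge1$ and $x\in[0,1]$, set

$$y(\xi)=e_1+\dots+e_j+\psi(x)e_j+xe_{j+1},\qquad\gamma(\xi)=\chi(x)e_j+xe_{j+1}.$$

Both curves are Lipschitz. The minimizers will follow $y$, and $\gamma$ will give the normals of the planes. The bump $\psi$ makes the plane with normal $e_j$ inactive for a while before it becomes active again.

**Lemma 5**

*(a) The product $\langle\gamma(\xi),y'(\zeta)\rangle$, where defined, is non-negative for $\zeta\le\xi$ and lies in $[1/8,2]$ for $|\zeta-\xi|\le1/10$.*

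*(b) $\langle\gamma(\xi),y(\zeta)-y(\xi)\rangle\ge0$ for $\zeta\ge\xi$.*

*(c) The vector $y(\xi)$ is a non-negative combination, of total weight at most $\xi+1$, of vectors $\gamma(\zeta)$ with $\zeta\in\{1,\dots,\lfloor\xi\rfloor\}\cup\{\xi\}$ and $\langle\gamma(\zeta),y(\xi)-y(\zeta)\rangle=0$.*

*(d) $\int_0^j\langle\gamma,y'\rangle=(j+1)/2$ for integers $j\ge1$.*

**Proof** The case $\xi\le1$ is immediate. Let $\xi=j+x$ and $\zeta=j+x'$, with $x,x'\in[0,1]$.

(a) The product is $\chi(x)\psi'(x')+x$. It equals $x$ if $x'>1/2$, and it is at least $1/4$ if $x'<1/2\le x$. If $x,x'\le1/2$, it equals

$$\tfrac14+\psi(x)\psi'(x)+\chi(x)(x-x'),$$

where $|\psi\psi'|\le1/128$ and $\chi\le33/32$. For $\zeta$ in the preceding unit interval the product is $\chi(x)$, and before that it is zero. For $\zeta=j+1+x'$ it is $x\psi'(x')$, which is at least $0.9\times0.15$ when $\zeta-\xi\le1/10$. These expressions give (a).

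(b) For $x\le x'\le1/2$, the expression equals

$$(x'-x)\big[\chi(x)(\tfrac14-\tfrac{x'}2)+x(1-\tfrac12\chi(x))\big]\ge0 .$$

It is non-decreasing in $x'$ on $[1/2,1]$. For $\zeta\ge j+1$, we have $y(\zeta)\ge y(j+1)$ coordinatewise, and $\gamma(\xi)\ge0$.

(c) Use $y(\xi)=e_1+\dots+e_{j-1}+(2x-1)_+e_j+\gamma(\xi)$ and $e_i=\gamma(i)$.

(d) The first unit interval contributes $1$, and each later one contributes $1/8+3/8$. ∎

Let $n$ be large and even, and let $N=n^2$. For $0\le k\le N$, define $\xi_k$ by $\int_0^{\xi_k}\langle\gamma,y'\rangle=k/n$. By (a) and (d), the spacings lie in $[1/(2n),8/n]$, and the grid contains every integer up to $\xi_N=2n-1$.

Put $y_k=y(\xi_k)$. For $k\ge1$, define the affine function

$$\ell_k(z)=\frac{\langle\gamma(\xi_k),y_k-z\rangle}{\langle\gamma(\xi_k),y_k-y_{k-1}\rangle}.$$

The denominator is $1/n+O(n^{-2})$. Hence $\nabla\ell_k$ has at most two non-zero coordinates, and

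$$\|\nabla\ell_k\|\le Cn,\qquad\|\nabla\ell_{k+1}-\nabla\ell_k\|\le C.\tag{7}$$

We have $\ell_k(y_k)=0$ and $\ell_k(y_{k-1})=1$. By (a) and (b),

$$\ell_k(y_u)\le0\ \ (u\ge k),\qquad\ell_k(y_u)\ge1\ \ (u<k),\qquad|\ell_k(y_u)|\ge\frac{|u-k|}C\ \ \Big(|u-k|\le\frac n{80}\Big).\tag{8}$$

### 5.3 A Slow Run

**Lemma 6** *Let $\lambda=\lambda_0/n$, with $\lambda_0$ a small absolute constant. There are data indexed by $-2,-1,0,\dots,N,*$ with the following properties.*

1. *Lemma 4 applies with $G=Cn$ and $L=Cn^2$.*
2. *The points are successive iterates of Algorithm 1, and the first gap is $24$. Every step minimizes $f$ on its line and satisfies (3).*
3. *We have $d_*=0$, and both slacks between $*$ and any other index are at least $1/8$.*

**Proof** *The data.* Use coordinates $w=(p_1,p_2,r,z)$ with $z\in\mathbb R^{2n-1}$. The first three points and planes are

$$w_{-2}=\lambda^{-1/2}(-1,2\sqrt8,0,0),\qquad w_{-1}=\lambda^{-1/2}(1,\sqrt8,0,0),\qquad w_0=0,$$

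$$c_{-2}=-3\sqrt\lambda\,p_1,\qquad c_{-1}=3\sqrt\lambda\,p_1,\qquad c_0=1-r .$$

Thus $R_{-2}=R_{-1}=3$ and $R_0=1$.

For $k\ge0$, the intended minimizer is $\tilde w_k=(0,0,1,y_k)$. Let $\pi_0=N$, let $\pi_u=1$ for $u\ge1$, and let $P_k=N+\sum_{u=0}^{k-1}\pi_u$. Define

$$P_kw_k=\sum_{u=0}^{k-1}\pi_u\tilde w_u,\qquad P_kR_k=N+\frac18\sum_{u=0}^{k-1}\pi_u .$$

For $k\ge1$, put

$$c_k(w)=\theta_k\ell_k(z)+\eta_k(1-r),\qquad\theta_k=R_k-\lambda\langle w_k,\tilde w_{k-1}-w_k\rangle,$$

where $\eta_k$ is fixed by $c_k(w_k)=R_k$. Finally, let $w_*=\tilde w_N$, $R_*=1/8$ and $a_*=-\lambda w_*$.

*Sizes.* For $k\ge0$, the points $w_k$ and $\tilde w_k$ have coordinates in $[0,2]$ and squared norm at most $3n$. Taking $\lambda_0\le10^{-3}$, any inner product of two of them, multiplied by $\lambda$, lies in $[0,0.003]$.

For $k\ge1$, we have $1-r=N/P_k\in[1/3,1/2]$ at $w_k$. Hence $R_k\ge5/12$ and $\theta_k\in[0.4,1]$. Each of $w_k$, $\tilde w_k$, $R_k$ and $\theta_k$ changes by $O(1/n)$ per step. By (7) and the sparsity of $\nabla\ell_k$, the value of $\ell_k$ at $w_k$ is $O(n)$ and changes by $O(1)$ per step. The same then holds for $\eta_k$. Consequently, for $1\le s<t$,

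$$\|a_s\|\le Cn,\qquad|c_s(0)|\le Cn,\qquad\|a_t-a_s\|\le C\min(n,t-s).\tag{9}$$

The first two bounds also hold for $s=N$, and none of these constants depends on $\lambda_0$.

*Slacks.* For $0\le s<t$, the definitions give

$$P_t\,e(t,s)=\sum_{u=s}^{t-1}\pi_u\Big(\frac18-c_s(\tilde w_u)\Big),\qquad P_s\,e(s,t)=\sum_{u=s}^{t-1}\pi_u\Big(c_t(\tilde w_u)-\frac18\Big).$$

By (8), every bracket is at least $1/8$. If $s=0$, the term $u=0$ makes both slacks at least $1/C$. If $s\ge1$, the last part of (8) makes both at least $\min(n,t-s)^2/(Cn^2)$.

In particular, $c_k(0)\le R_0=1$ for $k\ge0$. These planes do not depend on $p_1,p_2$, while $c_{-2}$ and $c_{-1}$ vanish at $w_k$ for $k\ge0$. So every slack between $-2$ or $-1$ and another integer index is at least $5/12$.

For every integer index $k$, we have $c_k(w_*)\le0$ and $c_*(w_k)\le1/8+0.003$. This proves claim 3. Together with (9), the slack bounds prove claim 1.

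*Minimizers.* Direct computation gives $\tilde w_{-2}=\lambda^{-1/2}(3,0,0,0)$, $\tilde w_{-1}=0$ and $\tilde w_0=(0,0,1,0)$.

Let $k\ge1$. All planes built so far are non-positive at $\tilde w_k$, and $c_{-2},c_{-1},c_0$ vanish there. Lemma 5(c) provides weights $\mu_s\ge0$, on planes with $1\le s\le k$ that vanish at $\tilde w_k$, such that

$$\sum\mu_s\theta_s\nabla\ell_s=-\lambda y_k,\qquad\sum\mu_s\le C\lambda(\xi_k+1)/n .$$

The affine function $\lambda\langle\tilde w_k,\tilde w_k-w\rangle-\sum\mu_sc_s(w)$ depends only on $r$ and vanishes at $r=1$. It therefore equals $\mu_0c_0(w)$, with

$$\mu_0=\lambda\|\tilde w_k\|^2-\sum\mu_sc_s(0).$$

Since $\|\tilde w_k\|^2\ge(\xi_k+1)/2$ and $-Cn\le c_s(0)\le1$, we get $0\le\mu_0\le C\lambda_0$ for large $n$. For small $\lambda_0$, the total weight is less than one. Split the remainder equally between $c_{-2}$ and $c_{-1}$, whose sum is zero. The result is a convex combination of active planes with gradient $-\lambda\tilde w_k$, so $\tilde w_k$ minimizes $g_k$.

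*Steps.* The step sizes are $\tau_{-2}=1/2$, $\tau_{-1}=1$, $\tau_k=\pi_k/P_{k+1}$ for $0\le k<N$, and $\tau_N=1$. Each new gradient is orthogonal to the search direction. This follows from the choice of $\theta_k$ for $k\ge1$, and from inspection for $-1$, $0$ and $*$.

It remains to check the first condition in (3) with $m_1=1/2$. The first two steps decrease $f$ by $12$ and $6.5$, while $\tau T$ equals $24$ and $12$. For $k\ge0$, the decrease is at least $\tau_k(R_k-1/8-0.003)$, while $T_k\le R_k+0.003$. Since $R_k\ge5/12$, the condition holds. The first gap is $19.5+4.5=24$. ∎

### 5.4 Main Results

**Theorem 3** *(a) Let $\nu\in[0,1]$ and $H,\lambda,\varepsilon>0$ satisfy $K_\varepsilon\ge C$. There is a risk satisfying H1, and a run of Algorithm 1, such that $f_t-f^*>\varepsilon$ for all*

$$t\le K_\varepsilon^{\max\{2/3,\ (1+\nu)/(1+3\nu)\}}/C .$$

*(b) Let $\nu=1$, $H/\lambda\ge C$ and $0<\delta\le10^{-3}$. There is a risk satisfying H1, and a run whose steps are both exact and Wolfe steps, such that $f_t-f^*>\delta\,gap_1$ for all $t\le(H/\lambda)^{2/3}\log(1/\delta)/C$.*

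**Proof** (a) In Lemma 6, $f_k-f^*\ge e(k,*)\ge1/8$ for more than $n^2$ iterations. Lemma 4 gives $H\le Cn^{1+\nu}$, so $K_{1/10}\le Cn^3$. This yields the exponent $2/3$.

The other exponent comes from the classical smoothed maximum (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Let $R$ be the Moreau envelope, with $L=2N$, of $\max_{1\le k\le N}(-w^{(k)}-k/N)$. Take $\lambda=1/(8N)$ and $w_1=0$.

If $w$ is supported on the first $t-1$ coordinates, then piece $t$ strictly dominates all later pieces at the proximal point. So $\nabla R(w)$ is supported on the first $t$ coordinates. By induction, $w_t^{(N)}=0$ and $f_t\ge-3/2$ for $t\le N$, whereas $f^*\le f(2,\dots,2)\le-7/4$. Here $H\le2N^\nu$, so $K_{1/10}\le CN^{(1+3\nu)/(1+\nu)}$. This bound applies to every method that stays in the span of its past gradients.

(b) We chain copies of Lemma 6 in mutually orthogonal spaces. In copy $i\ge0$, multiply the points and the gradients $d_k$ by $\sigma^i$, and the values $f_k$ by $\sigma^{2i}$, where $\sigma$ is a small absolute constant. Translate each copy, in position and value, so that its first point replaces the point $*$ of the preceding copy. These operations preserve the interpolation inequalities and the run within a copy. The step at a junction remains an exact Wolfe step, by orthogonality.

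By scaling, it suffices to compare an index $s$ of copy $0$ with the later copies. By (1), each later iterate or minimizer has the form $w_*+u$, with $u$ orthogonal to copy $0$ and $\lambda\|u\|^2\le C\sigma^2$. All later values $f_t$ and $v_t$ are at least $f_*-C\sigma^2$. On the other hand,

$$q_s(w_*+u)=q_s(w_*)+\tfrac\lambda2\|u\|^2\le f_*-\tfrac18+C\sigma^2 .$$

For small $\sigma$, this gives $e(t,s)\ge1/16$. It also shows that old planes do not affect later minimizers.

By induction on the number of copies, the slacks among the later copies are non-negative, so $q_t(w_*)\le f_*$. Claim 3 of Lemma 6 then gives

$$q_t(w_s)=q_t(w_*)+\tfrac\lambda2\|w_s-w_*\|^2\le f_s-\tfrac18 .$$

Since $\|a_t-a_s\|\le Cn$, Lemma 4 applies to the whole chain with $L=Cn^2$. Thus $L/\lambda\le Cn^3$. During the more than $n^2$ iterations of copy $i$, the error is at least $\sigma^{2i}/8=\sigma^{2i}gap_1/192$. Taking a number of copies of order $\log(1/\delta)$ completes the proof. ∎

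### 5.5 Removing the Line Search or the Memory

**Proposition 1** *For every $\nu$ and $K_\varepsilon\ge C$, CRBM with full memory and no line search can need $K_\varepsilon/C$ iterations.*

**Proof** Take $\lambda=1/(2N)$, and start at $(3,\dots,3)\in\mathbb R^N$ with the zero plane. Let $u_k=e_1+\dots+e_k$. For $1\le k\le N$, prescribe at $u_{k-1}$ the plane

$$(1-w^{(k)})-\tfrac12(1-w^{(k-1)}),\qquad\text{where }w^{(0)}:=1 .$$

All slacks between distinct points are at least $1/2$, so Lemma 4 applies with $L=5$.

After $k$ of these planes, the minimizer is $u_k$. Its multipliers are $\mu_k=\lambda$ and $\mu_i=\lambda+\mu_{i+1}/2\le2\lambda$, with the remaining weight on the zero plane. Thus $f_t\ge1$ for $N+1$ iterations. Since $R\le F$ in Lemma 4, $f^*\le f(u_N)\le3/8$. Finally, $K_{1/2}\le CN$. ∎

**Proposition 2** *For every $\nu$ and $K_\varepsilon\ge C$, the two-plane scheme with exact line search can need $K_\varepsilon/C$ iterations.*

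**Proof** Let $\lambda=1$, $h=n^{-2}$ and $\rho=\sqrt{1-h}$. Indices range over $0\le k\le\delta n^2$, where $\delta$ is a small constant and $n$ is large. The Gaussian kernel is positive definite, so there are unit vectors with $\langle u_k,u_l\rangle=\rho^{(k-l)^2}$.

Start from $w_0=0$, $r_0=3$, $d_0=-3u_0$, $v_0=0$ and $f_0=9/2$. Set $\tilde w_k=w_k+r_ku_k$, with steps $\tau_0=2/3$ and $\tau_k=h/4$ afterwards. For $k\ge1$, define

$$r_k=\frac{(1-h/2)(1-\tau_{k-1})}\rho\,r_{k-1},\qquad d_k=-\frac{2r_k}h(u_k-\rho u_{k-1}),$$

$$v_k=\tilde q_{k-1}(\tilde w_k),\qquad f_k=v_k+\tfrac32r_k^2 .$$

Then $d_k\perp u_{k-1}$, $q_k(\tilde w_k)=v_k$, and $\tilde w_k=(1-\frac h2)\tilde w_{k-1}+\frac h2(w_k-d_k)$. These identities show that the data form a run of the scheme.

For $k\ge1$, expansion gives $r_k=1+O(\delta)$ and $f_k-f_{k+1}=\frac h4(1+O(\delta))$. Also $\|d_k\|=2r_kn$. We have $\|d_{k+1}-d_k\|\le C$, because $\|u_{k+1}-2u_k+u_{k-1}\|^2=6-8\rho+2\rho^4=O(h^2)$.

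Let $1\le s<t$ and $m=t-s$. Since $\|w_t-w_s\|^2\le\delta hm$,

$$e(t,s)=\frac h4\sum_{k=s}^{t-1}\big(-r_k\langle d_s,u_k\rangle-1+O(\delta)\big),\qquad e(s,t)=\frac h4\sum_{k=s}^{t-1}\big(r_k\langle d_t,u_k\rangle+1+O(\delta)\big).$$

The product $\langle d_j,u_{j+i}\rangle=-2r_j\rho^{i^2}(1-\rho^{2i+2})/h$ has the sign of $-(i+1)$. Its size is at least $|i+1|/C$ for $|i|\le n$, and at least $1.9$ for $0\le i\le n/10$.

Hence $-\sum_k r_k\langle d_s,u_k\rangle$ is at least $\min(n,m)^2/C$. It is also at least $1.8m$: this is immediate for $m\le n/10$, and otherwise follows from $m\le\delta n^2$. Both slacks are therefore at least $h\min(n,m)^2/C$.

For the index $0$, we have $f_0-f_t=3+O(\delta)$, $w_t=2u_0+O(\delta)$ and $\langle d_t,w_t\rangle\ge0$. So both slacks are at least $1-O(\delta)$.

Lemma 4 thus applies with $G=Cn$ and $L=Cn^2$. Throughout the run, $f_k-f^*\ge\|d_k\|^2/(2L+2)\ge1/C$ for $k\ge1$. At this accuracy, $K_\varepsilon\le Cn^2$. ∎

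### 5.6 Summary of Results and Discussion

The table gives the exponent of $K_\varepsilon$ in the worst-case number of iterations.

| Bundle | Line search | $\nu\le1/3$ | $1/3<\nu<1$ | $\nu=1$ |
|---|---|---|---|---|
| Full | None | $\ge1$ | $\ge1$ | $\ge1$ |
| Two planes | Exact | $\ge1$ | $\ge1$ | $\ge1$ |
| Three planes | Wolfe or exact | $\le\frac{1+\nu}{1+2\nu}$ | $\le\frac{1+\nu}{1+2\nu}$ | $\le2/3$ |
| Full | Wolfe | $\frac{1+\nu}{1+3\nu}$ | $2/3$ | $2/3$ |

The last row is exact, with the worst case taken over risks, starting points and admissible steps. For $\nu=1$, the same tight bound holds with an exact line search. At $\nu=1/3$, a factor $\log^{4/3}K_\varepsilon$ separates our upper and lower bounds.

## 6. Conclusion

The greedy line search gives the regularized bundle method the optimal accelerated iteration count when $\nu<1/3$, and the exponent $2/3$ for all smoother risks. The gain comes from combining the line search with memory. For smooth risks, one additional aggregated plane is enough to keep the upper bound.

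We have not determined the rate of the limited memory scheme of Do and Artières (2012) for intermediate bundle sizes. It also remains open whether a bounded number of planes can keep the exponents of Theorem 1 for $0<\nu<1$.
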